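\documentclass[10pt,onecolumn,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Barrier Function-Based Adaptive Continuous Control with Bounded Gains for Perturbations Satisfying an Unknown Linear Differential Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A continuous adaptive state feedback built on a barrier function is proposed for a chain of integrators with unknown control coefficient $\gamma(t)>0$ and unknown perturbation $\phi(t)$. If $\gamma$, $1/\gamma$ and $\phi$ are locally bounded, the state stays in a prescribed neighborhood of zero from a prescribed time on. The adaptive gains are bounded if, in addition, $\gamma$ is bounded away from zero and $\phi/\gamma$ differs by a bounded term from a function $\psi_1$ such that $p(d/dt)\psi_1$ is bounded, for some unknown monic polynomial $p$. This allows polynomial and exponential growth, whereas the barrier-based higher order super-twisting algorithm requires a constant $\gamma$ and a Lipschitz perturbation. The controller is finite-dimensional if a bound on the degree of $p$ is known, and infinite-dimensional otherwise. A converse is proved for convex, symmetric, shift-invariant classes of continuous perturbations: if any causal controller keeps the compensation error uniformly ultimately bounded under small measurement noise, then the class satisfies such a differential inequality, and the proposed controller has the same property.
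\end{abstract}

\section{Introduction}

Higher order sliding mode controllers reject matched perturbations of a chain of integrators when a bound on the perturbation \cite{Levant} or on its derivative \cite{HOST} is available. Without such a bound the gains have to be adapted, see for instance \cite{ES}. Adaptation by a barrier function (BF) \cite{BF1,BFST,BFHO} has the advantage that the final accuracy is chosen by the designer. The same mechanism underlies funnel control \cite{IRS,BIR}.

Chitour, Obeid, Laghrouche and Fridman \cite{COLF} brought the BF method to unbounded perturbations. Their Theorem~1 confines the state to a shrinking neighborhood of zero when a growth envelope of the perturbation is known, with a gain that may diverge. Their Theorem~2 obtains bounded gains with an adaptive Higher Order Super-Twisting (HOST) algorithm, provided that the control coefficient is constant and the perturbation is Lipschitz. This leaves open which unbounded perturbations can be compensated with bounded gains, and how much must be known about them.

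Three other lines of work bear on this question.

(a) \emph{Fixed internal models} \cite{FW} have been combined with funnel control \cite{IR,BHT} and with sliding mode control \cite{IMC}. The model of the exogenous signal must then be known.

(b) \emph{Adaptive internal models} \cite{Nik,SIM,BBM} learn that model on line. The design closest to ours is \cite{BBM}, where a least-squares identifier acts on a filtered version of the control. It assumes that the exosystem evolves in a compact set, and that the control coefficient is smooth and approximately known.

(c) In statistics, signals obeying a linear differential inequality with \emph{unknown operator} can be estimated by fitting a convolution filter to the data \cite{GN,JN}. There is no feedback loop there, so the noise in the data does not depend on the estimator.

In this paper a BF gain is coupled with a least-squares internal model. Let $\gamma>0$ be the control coefficient, $\phi$ the perturbation and $\psi=\phi/\gamma$. The whole state is measured. We prove three results.
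\begin{itemize}
\item If $\gamma$, $1/\gamma$ and $\phi$ are locally bounded, the state is confined to any prescribed, possibly shrinking, neighborhood from a prescribed time on. No envelope is needed (Theorem~\ref{th1}).
\item If moreover $\gamma$ is bounded away from zero and $\psi$ satisfies, up to a bounded term, an unknown linear differential inequality with constant coefficients, then the adaptive gains are bounded (Theorem~\ref{th2}, the main result). No upper bound or continuity is required of $\gamma$, and there is no excitation condition. The order of the inequality may also be unknown, at the price of an infinite-dimensional controller.
\item For convex, symmetric, shift-invariant classes of continuous perturbations, such an inequality is necessary for any causal controller to have bounded gain, in the noise-robust sense of Definition~\ref{def:bg} (Theorem~\ref{th3}).
\end{itemize}
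As in \cite{COLF}, the target is a neighborhood of zero, and exact convergence is not claimed. We use a linear sliding variable in place of a homogeneous feedback pair.

The barrier, the filtering of the control and the least-squares fit are taken from the works above. Commuting a fitted filter with the true one is a device of \cite{GN,JN}, and a related Cayley--Hamilton argument bounds regressors by their own past in \cite{Ghai}. The difficulty specific to our problem is a loop. The model is learned from the control $u$, which differs from $-\psi$ by the compensation error, and this error depends on the model. Since $\gamma$ is only measurable, confinement of the state does not directly bound the error, even on average. We close the loop by showing that the error is bounded by the power $4/5$ of its own past size.

Section~\ref{sec:pb} states the problem and Section~\ref{sec:pre} collects the tools. The first two results are proved in Sections~\ref{sec:c1} and~\ref{sec:c2}, and the converse in Section~\ref{sec:nec}. Section~\ref{sec:concl} concludes.

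\section{Problem statement}\label{sec:pb}

For an integer $r\ge1$, we study the system
\begin{equation}\label{sys}
\dot z_i=z_{i+1}\quad(1\le i<r),\qquad \dot z_r=\gamma(t)u+\phi(t)=\gamma(t)\big(u+\psi(t)\big),\qquad z(0)=z_0,
\end{equation}
with scalar input $u$ and unknown measurable functions $\gamma,\phi$, defined at every $t\ge0$. We write $D=d/dt$ and use the maximum norm $|\cdot|$ on $\R^r$. A time $T>0$ and a continuous function $\mu:\R_+\to(0,\infty)$ are given. The goal is to achieve $|z(t)|<\mu(t)$ for all $t\ge T$ with a continuous control, in the following two situations.

\medskip\noindent{\bf Case 1:} $\gamma>0$, and $\gamma$, $1/\gamma$ and $\phi$ are locally bounded on $\R_+$.

\medskip\noindent{\bf Case 2:} in addition, for all $t\ge0$,
\begin{equation}\label{case2}
\gamma(t)\ge\gamma_m,\qquad \psi=\psi_0+\psi_1,\qquad M(t):=|\psi_0(t)|+|p(D)\psi_1(t)|\le\psi_M .
\end{equation}
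Here $p$ is a real monic polynomial of degree $n\ge1$ and $\psi_1\in W^{n,\infty}_{\rm loc}(\R_+)$. The polynomial $p$, the decomposition and the positive constants $\gamma_m,\psi_M$ are {\bf unknown}. In this case we also ask for bounded adaptive gains.

\begin{remark}
Theorem~1 of \cite{COLF} assumes, beyond Case~1, that $\gamma\ge\gamma_m$ and $|\phi|\le\phi_M\tilde\phi$ with $\tilde\phi$ known. It also restricts the decay rate of the target. Its targets are sublevel sets of a continuous positive definite function, so each contains a target of the above form.
\end{remark}

\begin{remark}
Theorem~2 of \cite{COLF} concerns the subcase $\gamma\equiv\gamma_m$, $\psi_0=0$, $p(\lambda)=\lambda$ of Case~2. Condition \eqref{case2} also admits every function with a bounded derivative of some order, and every linear combination of terms $t^je^{at}\cos(bt+c)$, each up to a bounded measurable error. The HOST structure cannot treat even $\psi=t^2$ with bounded gains. Indeed, with bounded state and gains its control grows at most linearly, and then $\dot z_r\to\infty$.
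\end{remark}

\section{Preliminaries}\label{sec:pre}

\noindent{\bf Notations:} Functions on $\R_+$ are extended by zero to negative times, $*$ is convolution and $\hat g(\lambda)$ is the Laplace transform of $g$. For $g$ measurable and locally bounded, set
\[
[g]_t=\Big(\int_0^te^{\tau-t}g(\tau)^2d\tau\Big)^{1/2},\qquad g^\sharp(t)=\sup_{0\le\tau\le t}e^{(\tau-t)/4}|g(\tau)|.
\]
For $0\le\tau\le t$, these definitions give
\begin{equation}\label{fade}
[g]_t\le\sqrt2\,g^\sharp(t),\qquad [g]_\tau\le e^{(t-\tau)/2}[g]_t,\qquad g^\sharp(\tau)\le e^{(t-\tau)/4}g^\sharp(t).
\end{equation}
In particular $(g^\sharp)^\sharp=g^\sharp$. The letter $C$ denotes positive constants that may change from line to line.

\begin{definition}[Kernel spaces]
Let $\cH$ be the Hilbert space of functions $h\in W^{2,2}_{\rm loc}(\R_+)$ with $h(0)=h'(0)=0$ and
\[
\|h\|_\cH^2=\int_0^\infty e^{t}\big(h^2+h'^2+h''^2\big)dt<\infty .
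\]
For $m\ge1$, let $H_m\subset\cH$ be the span of $h_j(t)=t^{j+1}e^{-t}/(j+1)!$, $1\le j\le m$, with the inner product that makes these functions orthonormal. A \emph{kernel space} $(H,\langle\cdot,\cdot\rangle,\|\cdot\|)$ is either $\cH$ or one of the $H_m$.
\end{definition}

Note that $\hat h_j=(\lambda+1)^{-j-2}$, and that $\|h\|_\cH\le c_H\|h\|$ on $H$ for some constant $c_H$. The zero extension of $h\in H$ belongs to $W^{2,2}(\R)$. Hence $h*g$ is of class $C^2$, also across $t=0$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{conv}
|(h*g)^{(i)}(t)|=|(h^{(i)}*g)(t)|\le c_H\|h\|\,[g]_t,\qquad i=0,1,2.
\end{equation}

We now construct the sliding variable. The controller measures $z+\nu$, where the noise $\nu:\R_+\to\R^r$ is continuous. In the theorems, $\nu\equiv0$ unless stated otherwise. Fix a smooth function $\vep>0$ with
\begin{equation}\label{eps}
|\vep^{(j)}(t)|\le3^{-r}\min(1,\mu(t)),\qquad 0\le j\le r,\quad t\ge0 .
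\end{equation}
A sum of integer translates of a bump function, with small enough positive coefficients, has this property. If $\inf\mu>0$, then $\vep$ can be taken constant.

As in integral sliding mode control \cite{LA}, the reaching phase is replaced by a planned transient. Fix a smooth $\chi$, equal to $1$ near $0$ and to $0$ on $[T,\infty)$, and put
\[
\rho(t)=\chi(t)\sum_{i=1}^r\big(z_i(0)+\nu_i(0)\big)\frac{t^{i-1}}{(i-1)!},\qquad x_i=z_i-\rho^{(i-1)} .
\]
Then $x(0)=-\nu(0)$, and $x=z$ on $[T,\infty)$. Define
\[
s_j=(D+1)^j(x_1/\vep)\quad(0\le j<r),\qquad s=s_{r-1}.
\]
By the Leibniz rule, $s$ is a linear form in $x$ with known time-dependent coefficients. Its value at $x+\nu$ is the measured sliding variable $s_\nu$. One has $s_\nu(0)=0$, and $s_\nu=s$ in the absence of noise. Finally, the \emph{compensation error} is
\[
\sigma=u+\psi .
\]

\begin{lemma}\label{lem:s}
Suppose that $|s_j(0)|\le1$ for all $j$, and that $|s|<1$ on $[0,t_*)$. Then $|x|<\mu$ on $[0,t_*)$ and, almost everywhere there,
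\begin{equation}\label{sdot}
\vep\dot s=\gamma\sigma+d,\qquad |d|\le C+|\rho^{(r)}|,
\end{equation}
where $C$ depends only on $r$.
\end{lemma}
\begin{proof}
From $\dot s_j=-s_j+s_{j+1}$, downward induction gives $|s_j|\le1$. Let $y=x_1/\vep$. Writing $D=(D+1)-1$, we get $|y^{(j)}|\le2^j$ for $j<r$. By \eqref{eps}, $|x_{j+1}|=|(\vep y)^{(j)}|\le3^{j-r}\mu<\mu$. In the difference $\vep\dot s-(\vep y)^{(r)}$ the terms in $y^{(r)}$ cancel. What remains is a fixed combination of the bounded products $\vep^{(i)}y^{(j)}$ with $i\le r$ and $j<r$. Since $(\vep y)^{(r)}=\gamma\sigma-\rho^{(r)}$, this proves \eqref{sdot}.
\end{proof}

\section{Case 1}\label{sec:c1}
\subsection{Adaptive controller design}

Fix a kernel space $H$. By \eqref{conv}, there is a unique $\zeta(t)\in H$ such that
\begin{equation}\label{zeta}
\langle\zeta(t),h\rangle=(h*u)(t)\qquad\text{for all }h\in H .
\end{equation}
Write $(\zeta\otimes\zeta)h=\langle\zeta,h\rangle\zeta$. The controller, defined as long as $|s_\nu|<1$, is
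\begin{equation}\label{ctrl}
\begin{aligned}
&u=-L\,s_\nu+\xi,\qquad L=\frac1{1-|s_\nu|},\qquad \xi=\langle\theta,\zeta\rangle,\qquad\theta=(I+G)^{-1}b,\\
&\dot G=-G+\zeta\otimes\zeta,\qquad \dot b=-b+u\,\zeta,\qquad G(0)=0,\quad b(0)=0 .
\end{aligned}
\end{equation}
The operator $G$ is symmetric and non-negative, so $\|(I+G)^{-1}\|\le1$. The \emph{adaptive gains} are the barrier gain $L$ and the model gain $\theta$. The kernel $\theta(t)$ minimizes $[u-h*u]_t^2+\|h\|^2$ over $h\in H$. The signal $\xi$ replaces the integral term of the HOST algorithm.

For $H=H_m$, the controller is an ordinary differential equation. The coordinates of $\zeta$ are then $(a_3,\dots,a_{m+2})$, where
\[
\dot a_1=-a_1+u,\qquad \dot a_i=-a_i+a_{i-1}\quad(2\le i\le m+2),\qquad a_i(0)=0 .
\]

Our first result is proved in the next subsection.

\begin{theorem}\label{th1}
Assume Case~1. For every kernel space $H$ and every $z_0\in\R^r$:
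\begin{itemize}
\item[(i)] the closed loop \eqref{sys}, \eqref{ctrl} has a unique maximal trajectory, it is defined on $\R_+$, and $u$ is continuous;
\item[(ii)] $|z(t)|<\mu(t)$ for all $t\ge T$;
\item[(iii)] if $\gamma\ge\gamma_m>0$ and $|\phi|\le\phi_M\tilde\phi$, with $\tilde\phi\ge1$ non-decreasing, then $u=O(\tilde\phi)$ and $L=O(\tilde\phi^{6/5})$. The controller uses none of $\gamma_m,\phi_M,\tilde\phi$.
\end{itemize}
\end{theorem}

\begin{remark}
Confinement by the barrier term alone is a standard argument \cite{IRS,BF1}. The point of Theorem~\ref{th1} is that the adaptive model cannot cause a finite escape time, even when $\psi$ obeys no model.
\end{remark}

\subsection{Proof of Theorem~\ref{th1}}

The auxiliary results allow noise, so that they serve in Case~2 as well. Let $B(s)=s/(1-|s|)$, an odd increasing bijection from $(-1,1)$ onto $\R$, and let $w=B(s_\nu)$. Then
\[
u=\xi-w,\qquad L=1+|w|,\qquad w(0)=0 .
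\]

\begin{lemma}\label{lem:ex}
In Case~1, for every continuous $\nu$, the closed loop has a unique maximal trajectory, on an interval $[0,t_*)$. The control $u$ is continuous and $\zeta,\theta$ are of class $C^1$. If $t_*<\infty$, then $|u|+L$ is unbounded on $[0,t_*)$.
\end{lemma}
\begin{proof}
The quantities $z,\zeta,G,b$ are explicit integrals of the past of $u$. So the closed loop is a causal fixed-point equation $u=\Phi[u]$, where $\Phi[u]$ is continuous and $\Phi[u](0)=0$. On bounded time intervals and bounded sets of inputs, the values of $s_\nu,\zeta,G,b$ at time $t$ are Lipschitz functions of $u$ for the $L^2(0,t)$ norm, by \eqref{sys} and \eqref{conv}. The map $G\mapsto(I+G)^{-1}$ is $1$-Lipschitz on non-negative operators. Hence $\Phi[u](t)$ is Lipschitz in the same sense while $|s_\nu|$ stays away from $1$.

Given a solution on $[0,t_0]$ with $t_0\ge0$, consider its continuous extensions to a short interval beyond $t_0$ that stay within distance $1$ of $u(t_0)$. The map $\Phi$ is a contraction of this set for the uniform norm. This gives existence and uniqueness. If $t_*<\infty$ and $u,L$ are bounded, then $s_\nu,\zeta,G,b$ have limits at $t_*$, with $|s_\nu(t_*)|<1$. So $u$ has a limit and the solution extends, a contradiction. Finally, \eqref{conv} bounds $(h*u)''$ uniformly for $\|h\|\le1$, locally in time. Thus $\zeta$ is $C^1$, and so is $\theta$.
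\end{proof}

The core of the paper is the following estimate. The kernel $k$ appears only in the analysis.

\begin{proposition}\label{prop:main}
Consider a closed-loop trajectory on $[0,t_*)$ such that $|s_j(0)|\le1$ for all $j$ and, on $[0,t_*)$,
\begin{equation}\label{hyp}
\gamma\ge\gamma_m>0,\qquad|s|<1,\qquad|w-B(s)|\le1 .
\end{equation}
Let $k\in H$, and set $\omega=\psi-k*\psi$ and $W=1+\omega^\sharp+(\rho^{(r)})^\sharp$. Then, on $[0,t_*)$,
\begin{equation}\label{apriori}
|\sigma|+\|\theta\|\le C\,W,\qquad |w|\le C\,W^{6/5},
\end{equation}
where $C$ depends only on $r$, $\gamma_m$, $c_H$ and $\|k\|$.
\end{proposition}

We prove it through three lemmas, under its hypotheses and with constants of the same kind. Put
\[
N=W+\sigma^\sharp\ge1,\qquad f=u-k*u=\sigma-k*\sigma-\omega,\qquad \|h\|_t^2=\langle(I+G(t))h,h\rangle=\|h\|^2+[h*u]_t^2 .
\]
The function $N$ is finite on $[0,t_*)$. By \eqref{fade} and \eqref{conv}, $f^\sharp\le CN$, so that
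\begin{equation}\label{f}
|f(t)|+[f]_t\le CN(t).
\end{equation}

The first lemma bounds the regressor by its own past, however large $u$ is.

\begin{lemma}\label{lem:reg}
For all $h\in H$ and $t\in[0,t_*)$,
\[
|\langle\zeta(t),h\rangle|\le CN(t)^{1/5}\|h\|_t,\qquad|\langle\dot\zeta(t),h\rangle|\le CN(t)^{3/5}\|h\|_t .
\]
\end{lemma}
\begin{proof}
Let $g=h*u$. We must bound $g(t)$ and $g'(t)$. Since $u=k*u+f$ and convolutions commute, $g=k*g+h*f$. For $\tau\in[t-1,t]$, \eqref{conv}, \eqref{fade} and \eqref{f} give
\[
|g''(\tau)|\le c_H\big(\|k\|[g]_\tau+\|h\|[f]_\tau\big)\le CN(t)\|h\|_t ,
\]
where $g''(\tau)=0$ if $\tau\le0$. Also $\|g\|_{L^2(t-1,t)}\le e^{1/2}\|h\|_t$.

Let $\ell\in(0,1]$ and $P(\tau)=g(t)+g'(t)(\tau-t)$. On $[t-\ell,t]$ we have $|g-P|\le C\ell^2N(t)\|h\|_t$. By scaling and equivalence of norms on affine functions,
\[
|g(t)|+\ell|g'(t)|\le C\ell^{-1/2}\|P\|_{L^2(t-\ell,t)}\le C\big(\ell^{-1/2}+\ell^2N(t)\big)\|h\|_t .
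\]
It remains to take $\ell=N(t)^{-2/5}$.
\end{proof}

\begin{lemma}\label{lem:eta}
Let $\eta=\xi+k*\psi$. On $[0,t_*)$,
\[
\|\theta\|\le CN,\qquad|w|\le CN^{6/5},\qquad|\dot\eta|\le CN^{8/5}.
\]
\end{lemma}
\begin{proof}
Let $\tilde\theta=\theta-k$, so that $(I+G)\tilde\theta=b-Gk-k$. By \eqref{zeta} and \eqref{f}, for every $h\in H$,
\[
\langle(I+G(t))\tilde\theta(t),h\rangle=\int_0^te^{\tau-t}f(\tau)\,(h*u)(\tau)\,d\tau-\langle k,h\rangle\le CN(t)\|h\|_t .
\]
The choice $h=\tilde\theta(t)$ yields $\|\tilde\theta\|_t\le CN$, hence $\|\theta\|\le CN$.

Set $v=\langle\tilde\theta,\zeta\rangle=\xi-k*u$. Lemma~\ref{lem:reg} gives $|v|\le CN^{6/5}$. Since $w=\xi-u=v-f$, the bound on $w$ follows.

Differentiating $(I+G)\theta=b$, we obtain
\[
(I+G)\dot\theta=(-b+u\zeta)+(G\theta-\xi\zeta)=-\theta-w\zeta .
\]
Take the inner product with $\dot\theta(t)$ and apply Lemma~\ref{lem:reg} to $h=\dot\theta(t)$. This gives
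\[
\|\dot\theta\|_t\le\|\theta\|+C|w|N^{1/5}\le CN^{7/5}.
\]
Using Lemma~\ref{lem:reg} again,
\[
|\dot v|\le|\langle\dot\theta,\zeta\rangle|+|\langle\tilde\theta,\dot\zeta\rangle|\le CN^{1/5}N^{7/5}+CN^{3/5}N\le CN^{8/5}.
\]
Finally $\eta=v+k*\sigma$, and $|(k*\sigma)'|\le CN$ by \eqref{conv}.
\end{proof}

The barrier now converts this bound on $\dot\eta$ into a bound on $\sigma$ of the order of its square root. Only the lower bound on $\gamma$ is used.

\begin{lemma}\label{lem:sqrt}
On $[0,t_*)$, one has $|\sigma|\le C(W+N^{4/5})$.
\end{lemma}
\begin{proof}
Let $q=\eta-B(s)$. This function is continuous. Since $\eta(0)=w(0)=0$, \eqref{hyp} gives $|q(0)|\le1$. From $\sigma=\eta-w+\omega$ we get
\begin{equation}\label{sq}
|\sigma-q|\le|\omega|+1\le W .
\end{equation}
So \eqref{sdot} takes the form $\vep\dot s=\gamma(q+d_1)$, with $|d_1|\le CW$.

Fix $t$. By \eqref{fade} and Lemma~\ref{lem:eta}, on $[t-1,t]\cap\R_+$ we have $|d_1|\le A$ and $|\dot\eta|\le K$, where $A=CW(t)\ge1$ and $K=CN(t)^{8/5}$. Put
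\[
\ell=N(t)^{-4/5}\le1,\qquad A_1=A+\frac2{\gamma_m\ell}.
\]
We claim that $q(t)\le A_1+K\ell$. Suppose not, and let $t_0$ be the smallest time in $[\max(0,t-\ell),t]$ such that $q\ge A_1$ on $[t_0,t]$. Since $\vep\le1$, we have $\dot s\ge2/\ell$ almost everywhere on $[t_0,t]$. In particular $B(s(t_0))\le B(s(t))$, and therefore
\[
q(t_0)\ge q(t)-K\ell>A_1 .
\]
By continuity and minimality, $t_0=\max(0,t-\ell)$. The value $t_0=0$ is excluded by $|q(0)|\le1$. Hence $t_0=t-\ell$ and $s(t)-s(t_0)\ge2$, which contradicts $|s|<1$.

The same argument applies to $-q$. Thus $|q(t)|\le A_1+K\ell\le C(W(t)+N(t)^{4/5})$, and \eqref{sq} concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:sqrt}, Young's inequality and $W\ge1$,
\[
|\sigma(\tau)|\le CW(\tau)+\tfrac12\sigma^\sharp(\tau),\qquad0\le\tau<t_* .
\]
Multiply by $e^{(\tau-t)/4}$ and take the supremum over $\tau\le t$. By \eqref{fade}, $\sigma^\sharp(t)\le CW(t)+\frac12\sigma^\sharp(t)$. As $\sigma^\sharp(t)$ is finite, $N\le CW$. Lemma~\ref{lem:eta} now gives \eqref{apriori}.
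\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Without noise, $s_j(0)=0$, and $|s|<1$ and $w=B(s)$ hold on the maximal interval $[0,t_*)$. Suppose that $t_*<\infty$. Apply Proposition~\ref{prop:main} with $k=0$ and $\gamma_m=\inf_{[0,t_*]}\gamma>0$. The function $W$ is bounded on $[0,t_*)$, hence so are $u$ and $L$. This contradicts Lemma~\ref{lem:ex} and proves (i). Item (ii) follows from Lemma~\ref{lem:s}. For (iii), take $k=0$ again and observe that $W=O(\tilde\phi)$.
\end{proof}

\section{Case 2}\label{sec:c2}
\subsection{Adaptive controller design}

We keep the controller \eqref{ctrl}, and only the kernel space has to be chosen. If an integer $m\ge\deg p$ is known, take $H=H_m$. Otherwise take $H=\cH$, which gives a single controller for all polynomials $p$. With $M$ as in \eqref{case2}, set
\[
E(t)=1+M^\sharp(t)+e^{-t/4}\Big(|z_0|+\sum_{j<n}|\psi_1^{(j)}(0)|\Big).
\]
The function $E$ is bounded, and $\limsup_{t\to\infty}E(t)\le1+\psi_M$. We can now state the main result.

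\begin{theorem}\label{th2}
Assume Case~2, and let $H=\cH$, or $H=H_m$ with $m\ge\deg p$. There is a constant $C$, depending only on $p$, $\gamma_m$ and the design data $r,T,\chi,H$, such that the following holds for every $z_0\in\R^r$.
\begin{itemize}
\item[(i)] Items (i) and (ii) of Theorem~\ref{th1} hold and, for all $t\ge0$,
\begin{equation}\label{final}
|u(t)+\psi(t)|+\|\theta(t)\|\le CE(t),\qquad L(t)+|\xi(t)+\psi(t)|\le CE(t)^{6/5}.
\end{equation}
In particular the adaptive gains and the compensation error are bounded, with ultimate bounds independent of $z_0$ and of the initial data of $\psi_1$.
\item[(ii)] If $\vep$ is constant, there is $\delta>0$ such that (i) remains true for every continuous noise with $\sup|\nu|\le\delta$. The number $\delta$ depends only on the above data, on $\vep$ and on an upper bound for $\sup E$.
\end{itemize}
\end{theorem}

\begin{remark}
The states $\zeta,G,b$ may grow with $\psi$, as the integral term of the HOST algorithm does. Item (ii) shows that this growth is not passed on to the compensation error through the noise. If $\vep$ tends to zero, $L$ and $\theta$ are still bounded, but the fixed coefficients that define $s$ are not. This is why (ii) is stated for constant $\vep$.
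\end{remark}

\subsection{Proof of Theorem~\ref{th2}}

We first exhibit a kernel which predicts $\psi$ up to a bounded error.

\begin{lemma}\label{lem:k}
There is $k\in H_n$, depending only on $p$, such that $\omega=\psi-k*\psi$ satisfies $\omega^\sharp\le CE$, where $C$ depends only on $p$.
\end{lemma}
\begin{proof}
By Euclidean division, $(\lambda+1)^{n+2}=p\,p_1+p_0$ with $\deg p_1=2$ and $\deg p_0<n$. Define $k$ by $\hat k=p_0/(\lambda+1)^{n+2}$. This is a combination of the $(\lambda+1)^{-i}$ with $3\le i\le n+2$, so $k\in H_n$.

The function $g=p(D)\psi_1$ is bounded, so $\psi_1$ has a Laplace transform, and $p\hat\psi_1=\hat g+p_2$. Here $\deg p_2<n$, and the coefficients of $p_2$ are linear in the $\psi_1^{(j)}(0)$, $j<n$. Therefore
\[
\hat\omega=(1-\hat k)\hat\psi_0+\frac{p_1}{(\lambda+1)^{n+2}}\,\hat g+\frac{p_1p_2}{(\lambda+1)^{n+2}} .
\]
The function $\hat k$ and the two fractions are strictly proper and have no pole other than $-1$. They are thus transforms of functions that are $O(e^{-t/2})$. Since $\omega-\psi_0$ is continuous, we get for every $t$
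\[
|\omega(t)|\le CM^\sharp(t)+Ce^{-t/2}\sum_{j<n}|\psi_1^{(j)}(0)| ,
\]
and the claim follows from $(M^\sharp)^\sharp=M^\sharp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
The kernel of Lemma~\ref{lem:k} belongs to $H$. If $|\nu(0)|\le1$, then $(\rho^{(r)})^\sharp(t)\le Ce^{-t/4}(1+|z_0|)$, and hence $W\le CE$. Without noise, Theorem~\ref{th1} applies, and Proposition~\ref{prop:main} holds on $\R_+$. Since $L=1+|w|$ and $\xi+\psi=\sigma+w$, this proves (i).

For (ii), let $\delta\le1$ and $\bar E\ge\sup E$. On every interval $[0,t_1)$ where the hypotheses of Proposition~\ref{prop:main} hold, we have $|w|\le A:=C\bar E^{6/5}$, and $A$ does not depend on $\delta$. Because $\vep$ is constant, $|s_\nu-s|$ and the $|s_j(0)|$ are at most $2^r\delta/\vep$. The set $B^{-1}([-A-1,A+1])$ is compact in $(-1,1)$. We can therefore fix $\delta$ so small that $|s_j(0)|\le1$ and
\[
|w|\le A+1\quad\Longrightarrow\quad|s|<1\ \text{ and }\ |w-B(s)|\le1 .
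\]
Recall that $w$ is continuous and $w(0)=0$. If $|w|$ reached $A+1$ at a first time $t_1$, Proposition~\ref{prop:main} would give $|w|\le A$ on $[0,t_1)$, which is impossible. So the proposition applies on the whole maximal interval and gives \eqref{final} there. By Lemma~\ref{lem:ex} that interval is $\R_+$, and Lemma~\ref{lem:s} gives $|z|<\mu$ on $[T,\infty)$.
\end{proof}

\subsection{An example}

Let $r=3$, and let $\varsigma_1,\varsigma_2$ be arbitrary measurable functions with values in $[-1,1]$. Take
\[
\gamma(t)=2+t+\varsigma_1(t),\qquad \phi(t)=\gamma(t)\big((1+t)^{5/2}+e^t\sin5t+\varsigma_2(t)\big).
\]
Condition \eqref{case2} holds with $\gamma_m=1$, $\psi_0=\varsigma_2$ and $p(\lambda)=\lambda^3(\lambda^2-2\lambda+26)$. For a constant target $\mu\le1$, choose $\vep=\mu/27$, so that $s=(x_1+2x_2+x_3)/\vep$. With $H=H_5$, the controller has $27$ scalar states: seven filters, fifteen entries of $G$ and five of $b$.

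By Theorem~\ref{th2}, $|z|<\mu$ after time $T$, and $L$, $\theta$ and $u+\psi$ are bounded, although $\psi$ oscillates with exponentially growing amplitude. The design uses neither the growth rate nor the frequency. Both hypotheses of \cite[Theorem~2]{COLF}, on $\gamma$ and on $\psi$, fail here.

\section{Necessity of the condition of Case 2}\label{sec:nec}

Whether the coefficients of a feedback are bounded depends on how the feedback is written. To compare arbitrary controllers, we use instead the input--output property given by Theorem~\ref{th2}(ii).

In this section $\gamma\equiv1$ and $z_0=0$. A \emph{controller} is any deterministic rule that computes $u(t)$ from the restriction of $z+\nu$ to $[0,t]$. It may be undefined on some histories, and it may be tailored to the class of perturbations. We write $\|\cdot\|_{[0,t]}$ for the supremum norm on $[0,t]$.

\begin{definition}\label{def:bg}
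A controller has \emph{bounded gain} on a class $\cB\subset C(\R_+)$ if there are $C_*,T_0>0$ such that, for each $R>0$, there are $\delta,T_1>0$ with the following property. Let $\psi\in\cB$ with $\|\psi\|_{[0,T_0]}\le R$, and let $\nu$ be continuous with $\sup|\nu|\le\delta$. Then the closed loop has a trajectory, every trajectory extends to $\R_+$, and every trajectory satisfies $|u(t)+\psi(t)|\le C_*$ for all $t\ge T_1$.
\end{definition}

A non-empty class $\cB\subset C(\R_+)$ is called \emph{stationary} if it is convex, $\cB=-\cB$, and $\psi(\tau+\cdot)\in\cB$ whenever $\psi\in\cB$ and $\tau\ge0$. The usual classes $|\psi|\le\psi_M$ and $|\dot\psi|\le\psi_M$ are stationary.

\begin{theorem}\label{th3}
For a stationary class $\cB$, the following are equivalent.
\begin{itemize}
\item[(a)] Some controller has bounded gain on $\cB$.
\item[(b)] There are a real monic polynomial $p$ of degree $n\ge1$ and constants $M_0,a,T_0>0$ such that every $\psi\in\cB$ can be written $\psi_0+\psi_1$, with $\psi_1\in W^{n,\infty}_{\rm loc}$ and
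\[
|\psi_0(t)|+|p(D)\psi_1(t)|\le M_0\big(1+e^{-at}\|\psi\|_{[0,T_0]}\big),\qquad t\ge0 .
\]
\item[(c)] The controller \eqref{ctrl}, with $H=\cH$ and constant $\vep$, has bounded gain on $\cB$.
\end{itemize}
When these hold, (c) is also true for $H=H_m$ with any $m\ge n$.
\end{theorem}

\subsection{Proof of Theorem~\ref{th3}}

Clearly (c) implies (a). Assume (b), with $a\le1/4$ without loss of generality, and let $\|\psi\|_{[0,T_0]}\le R$. Then $\psi_1$ and $p(D)\psi_1$ are bounded by $C(1+R)$ on $[0,T_0]$. By variation of constants, so is the solution of $p(D)y=0$ with the same initial data as $\psi_1$. Equivalence of norms on the solution space gives $\sum_{j<n}|\psi_1^{(j)}(0)|\le C(1+R)$. Hence
\[
E(t)\le1+M_0+C(1+R)e^{-at}.
\]
Theorem~\ref{th2}(ii) then gives (c), for $\cH$ and for $H_m$ with $m\ge n$.

It remains to prove that (a) implies (b). Let $z^\psi$ be the solution of \eqref{sys} with $u=0$.

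\begin{lemma}\label{lem:hide}
Let $\cB$ be any class containing $0$ on which some controller has bounded gain, and let $C_*,T_0,R,\delta,T_1$ be as in Definition~\ref{def:bg}. If $t_1\ge T_1$ and $\psi\in\cB$ satisfies $\|\psi\|_{[0,T_0]}\le R$ and $\|z^\psi\|_{[0,t_1]}\le\delta$, then $|\psi(t_1)|\le2C_*$.
\end{lemma}
\begin{proof}
Let $(\bar z,\bar u)$ be a closed-loop trajectory for zero perturbation and zero noise. Put $\nu(t)=-z^\psi(\min(t,t_1))$. On $[0,t_1]$, the pair $(\bar z+z^\psi,\bar u)$ is a closed-loop trajectory for $(\psi,\nu)$, because the measured signal is again $\bar z$. Hence $|\bar u(t_1)|\le C_*$ and $|\bar u(t_1)+\psi(t_1)|\le C_*$.
\end{proof}

The next step is the duality argument which, in optimal recovery, produces linear algorithms on convex symmetric classes \cite{MR}. We write $\delta_0$ for the Dirac mass at $0$.

\begin{lemma}\label{lem:HB}
Assume (a). There are $t_1>0$, a real measure $\alpha$ on $[0,t_1]$ of total variation at most $1/4$, and a real function $\beta$ of bounded variation supported in $[0,t_1]$, such that $\Delta=\delta_0-\alpha-\beta$ satisfies
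\begin{equation}\label{Delta}
|(\Delta*\psi)(t)|\le2C_*+C\|\psi\|_{[0,t_1]}\mathbf 1_{[0,t_1]}(t),\qquad\psi\in\cB,\ t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Take $R=8C_*$, the corresponding $\delta$ and $T_1$, and $t_1=\max(1,T_0,T_1)$. With $\Psi(t)=\int_0^t\psi$, one has $\|z^\psi\|_{[0,t_1]}\le t_1^r\|\Psi\|_{[0,t_1]}$. The set $X=\bigcup_{c>0}c\cB$ is a vector space, on which $J(\psi)=\inf\{c>0:\psi\in c\cB\}$ is a seminorm. For $\psi\in X$, Lemma~\ref{lem:hide} applies to $\psi/c$ as soon as
\[
c>J(\psi)+R^{-1}\|\psi\|_{[0,t_1]}+t_1^r\delta^{-1}\|\Psi\|_{[0,t_1]}.
\]
Consequently
\[
|\psi(t_1)|\le2C_*J(\psi)+\tfrac14\|\psi\|_{[0,t_1]}+C\|\Psi\|_{[0,t_1]} .
\]
Embed $X$ in $X\times C[0,t_1]\times C[0,t_1]$ by $\psi\mapsto(\psi,\psi,\Psi)$. The right-hand side is the restriction of a seminorm on this product. The Hahn--Banach and Riesz theorems give
\[
\psi(t_1)=\Lambda(\psi)+\int_{[0,t_1]}\psi\,d\alpha_0+\int_{[0,t_1]}\Psi\,d\alpha_1 ,\qquad\psi\in X,
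\]
where $|\Lambda|\le2C_*J$, and $\alpha_0,\alpha_1$ are finite measures with $|\alpha_0|([0,t_1])\le1/4$. By Fubini's theorem, the last integral equals $\int_0^{t_1}\psi(\tau)\,\alpha_1([\tau,t_1])\,d\tau$.

Let $\alpha$ and $\beta$ be the reflections of $\alpha_0$ and of $\tau\mapsto\alpha_1([\tau,t_1])$ under $\tau\mapsto t_1-\tau$. For $\psi\in\cB$ and $t\ge t_1$, the function $\psi(t-t_1+\cdot)$ lies in $\cB$, and its image under $\Lambda$ is $(\Delta*\psi)(t)$. This proves \eqref{Delta} for $t\ge t_1$. For $t<t_1$ it holds because $\Delta$ is a finite measure.
\end{proof}

We now extract the polynomial from $\Delta$. Choose $a\in(0,1/4]$ with $e^{2at_1}\le2$, and let $\Omega=\{\operatorname{Re}\lambda\ge-2a\}$. On $\Omega$ we have $|\hat\alpha|\le1/2$ and, by integration by parts, $|\hat\beta|\le C/(1+|\lambda|)$. So the entire function $\hat\Delta=1-\hat\alpha-\hat\beta$ has finitely many zeros $\lambda_i$ in $\Omega$, counted with multiplicity. They are symmetric under conjugation. Define
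\[
p(\lambda)=(\lambda+1)\prod_i(\lambda-\lambda_i),\qquad n=\deg p\ge1,\qquad F=\frac{p}{(\lambda+1)^n\hat\Delta}.
\]

Let $\mathcal M$ be the convolution algebra of measures $\Gamma$ on $\R_+$ with $\int e^{at}d|\Gamma|<\infty$. We claim that $F$ is the transform of an element of $\mathcal M$. First, $1/(1-\hat\alpha)$ is the transform of $\sum_{j\ge0}\alpha^{*j}\in\mathcal M$. Next, $F-1/(1-\hat\alpha)$ is holomorphic in a neighborhood of $\Omega$ and is $O(1/(1+|\lambda|))$ on $\Omega$. Its $L^2$ norms on the vertical lines of $\Omega$ are therefore uniformly bounded. By the Paley--Wiener theorem \cite[Theorem~19.2]{Rudin}, such a function is the transform of some $g$ with $e^{2at}g\in L^2(\R_+)$. Then $e^{at}g\in L^1(\R_+)$, and the claim is proved.

The rational function $Q=1-p/(\lambda+1)^n=1-F\hat\Delta$ is strictly proper. Let $K$ be the function with $\hat K=Q^n$, and put
\[
\psi_1=K*\psi,\qquad\psi_0=\psi-\psi_1 .
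\]
Since $Q^n=O(|\lambda|^{-n})$ at infinity and $\psi$ is continuous, $\psi_1$ is of class $C^n$ on $\R_+$, with $\psi_1^{(j)}(0)=0$ for $j<n$. So $\psi_0$ and $p(D)\psi_1$ are the convolutions of $\psi$ with the measures whose transforms are, respectively,
\[
1-Q^n=(1+Q+\dots+Q^{n-1})\,F\hat\Delta,\qquad pQ^n=(\lambda+1)^nQ^n\,F\hat\Delta .
\]
The factors in front of $F\hat\Delta$ are proper rational functions with no pole other than $-1$, hence transforms of elements of $\mathcal M$. Thus $\psi_0$ and $p(D)\psi_1$ both have the form $\Gamma*(\Delta*\psi)$, with $\Gamma\in\mathcal M$ independent of $\psi$. By \eqref{Delta}, such a function is bounded at time $t$ by
\[
2C_*|\Gamma|(\R_+)+C\|\psi\|_{[0,t_1]}\,|\Gamma|\big([t-t_1,\infty)\big)\le C\big(1+e^{-at}\|\psi\|_{[0,t_1]}\big).
\]
This is (b), with $t_1$ in the role of $T_0$. \hfill$\square$

\subsection{Unbounded envelopes}

Classes defined by a growing envelope, as in \cite[Theorem~1]{COLF}, are not stationary. For them Lemma~\ref{lem:hide} gives a direct obstruction, even if the envelope is known, grows arbitrarily slowly and also bounds finitely many derivatives.

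\begin{proposition}
Let $\tilde\phi:\R_+\to[1,\infty)$ be non-decreasing and unbounded, and let $m\ge0$ be an integer. No controller has bounded gain on the class of smooth $\psi$ such that $|\psi^{(j)}|\le\tilde\phi$ for $0\le j\le m$.
\end{proposition}
\begin{proof}
Suppose that one does, and take $R=1$ in Definition~\ref{def:bg}. Let $g$ be smooth and supported in $[-1,1]$, with $g^{(r)}(0)=3C_*$. For $\ell\in(0,1]$ and $t_1>\max(T_1,T_0+1)$, set $\psi(t)=g^{(r)}((t-t_1)/\ell)$. Then $\psi$ vanishes on $[0,T_0]$, and
\[
z^\psi_i(t)=\ell^{\,r-i+1}g^{(i-1)}\big((t-t_1)/\ell\big).
\]
Choose $\ell$ so small that $|z^\psi|\le\delta$, and then $t_1$ so large that $\psi$ belongs to the class. Lemma~\ref{lem:hide} gives $3C_*\le2C_*$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:concl}

A barrier gain combined with a least-squares internal model confines a perturbed chain of integrators to a prescribed neighborhood of zero from a prescribed time on, assuming only that $\gamma>0$ and that $\gamma$, $1/\gamma$ and $\phi$ are locally bounded. The adaptive gains are bounded when $\gamma$ is bounded away from zero and $\phi/\gamma$ obeys an unknown linear differential inequality up to a bounded term. For stationary classes, and in the sense of Definition~\ref{def:bg}, no controller has bounded gain outside this condition. When no bound on the order of the inequality is known, our controller is infinite-dimensional. We do not know whether a controller of fixed finite dimension can have the same guarantees for all orders.

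\end{document}
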